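\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Lyapunov theorems for robust synthesis]{The Lyapunov theorems of robust software synthesis: a short proof, with a correction for parity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controller designed for an idealised model should lose little when the model is slightly wrong. For finite metric automata, Majumdar, Render and Tabuada stated that the memoryless strategies which win without disturbances are those induced from control Lyapunov functions, and that such a function bounds the effect of disturbances. We prove both statements from two short lemmas about scalar functions, where winning means winning from every state. For reachability and B\"uchi conditions we use the original Lyapunov functions. For parity conditions the original characterisation fails on an automaton with three states. We replace its lexicographic inequality by one scalar function for each odd colour, and obtain the characterisation for deterministic strategies together with the original robustness constant. We also obtain that constant for the original lexicographic functions, provided they are Lipschitz and their defining inequality is not made vacuous by infinite values.
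\end{abstract}

\maketitle

\section{Introduction}

Software that controls a physical process runs under conditions which its model only approximates. A proof of correctness is therefore more useful if it also says what survives when the model is perturbed. Majumdar, Render and Tabuada \cite{MRT} proposed a framework for such proofs. The states of a finite automaton carry a metric, and a disturbance may displace each transition by at most $\overline\gamma$. A strategy that wins without disturbances is \emph{$\sigma$-robust} if it still wins with them, once its target sets are enlarged by the radius $\sigma\overline\gamma$.

Their main result has two parts, stated for reachability in \cite[Theorems 3.1 and 3.2]{MRT} and for parity conditions and deterministic strategies in \cite[Theorems 5.9 and 5.10]{MRT}. The \emph{characterisation} says that a memoryless strategy wins without disturbances if and only if it is induced from a control Lyapunov function. The \emph{robustness bound} says that if this function has rate of decrease $f$ and Lipschitz constant $K$, then the strategy is $\sigma$-robust for
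\begin{equation}\label{sigma}
\sigma=f^{-1}(K\overline\gamma)/\overline\gamma .
\end{equation}
Their argument for parity uses a progress measure, two propositions about it, a set of exceptional states, a partition of the state space, and a graph weighted by vectors with infinite entries.

We treat all these conditions with one inequality: away from its target, a nonnegative function must either fall at the prescribed rate or go to zero. Looking at the largest value of the function on a cycle proves correctness and robustness at once (Lemma~\ref{cycle}). Taking the weight of a heaviest path constructs the function (Lemma~\ref{path}). Reachability needs one such function, and parity needs one for each odd colour. The proofs use no outside results.

Two corrections to the statements of \cite{MRT} are necessary. First, the characterisation concerns strategies that win from every state, as the proofs there tacitly assume. Second, with the lexicographic parity functions of \cite{MRT}, the ``only if'' half of the characterisation is false (Example~\ref{counter}). We prove both parts for a repaired definition in Theorem~\ref{parity}. Proposition~\ref{lex} proves the ``if'' half and the robustness bound for Lipschitz functions of the original kind, excluding only comparisons that infinite values make vacuous.

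\smallskip
\noindent\textbf{Related work.}
Two ingredients come from the reachability section of \cite{MRT}: summing $f(d(\cdot,F))$ along paths, and charging $K\overline\gamma$ for each disturbance. They are discrete forms of familiar arguments from converse Lyapunov theory and input-to-state stability \cite{Sontag}. For reachability alone our proof is close to theirs. The saving is that the same proof now covers parity. Our comments refer to the arXiv version, which we have not compared with the later journal article \cite{MRTj}.

Lexicographic progress measures are the usual certificates for parity conditions \cite{Klarlund,Jurdzinski}. Splitting a parity condition into Streett pairs is also standard, and rankings with one component per pair appear in \cite{Khalimov} and, for stochastic systems, in \cite{AGR,KU}. In particular, Kura and Unno \cite{KU} construct a certificate by counting visits to one set before another is reached. Closest to our definition is the decomposition of Abate, Giacobbe, Ichtchenko and Roy \cite{AGIR}, in which a Markov chain must reach either the target of a pair or an absorbing region. The zero set of our function plays the part of that region. These certificates are formulated for a given transition law. What we add is that the truncated inequality, with a rate tied to the metric, withstands disturbances and yields \eqref{sigma}.

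\section{Preliminaries}

A finite \emph{metric automaton} $A$ has a finite metric space $(Q,d)$ of states, an initial state $q_0$, finite sets $\Sigma$ of inputs and $X$ of disturbances, and a transition function $(q,a,x)\mapsto q^{ax}$. The symbol $\epsilon\in X$ stands for no disturbance. We fix a bound $0<\overline\gamma<\infty$ such that
\[
d(q^{ax},q^{a\epsilon})\le\overline\gamma\qquad\text{for all }q,a,x.
\]
As in \cite{MRT}, distances may be infinite in the parity case. Put $d(q,E)=\min_{p\in E}d(q,p)$ and $d(q,\emptyset)=\infty$.

A \emph{rate} is a strictly increasing function $f:[0,\infty]\to[0,\infty]$ with $f(0)=0$. Thus $f(d(q,E))=0$ exactly when $q\in E$. We write $f^{-1}(y)=\sup\{t\mid f(t)\le y\}$, which extends the usual inverse. For $0<K<\infty$, a function $V:Q\to[0,\infty]$ is \emph{$K$-Lipschitz} if $V(p)\le V(q)+Kd(p,q)$ for all $p,q$. A tuple of functions is $K$-Lipschitz if each component is. Since $Q$ is finite, every real-valued function is $K$-Lipschitz for some $K$.

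A \emph{memoryless strategy} $S$ assigns to each state a nonempty set $S(q)\subseteq\Sigma$. It is \emph{deterministic} if these sets are singletons. A \emph{path} of $S$ is a sequence of zero or more steps $q\to q^{ax}$ with $a\in S(q)$, starting at any state. It is \emph{nominal} if every step has $x=\epsilon$. An \emph{outcome} is an infinite path. A \emph{cycle} is a finite path with at least one step which ends where it began; it may repeat states.

Let $\zeta(\tau)$ be the set of states that an outcome $\tau$ visits infinitely often. Repeating a cycle forever gives an outcome. Conversely, a sufficiently late and long segment of $\tau$ between two visits to one state shows that
\begin{equation}\label{zeta}
\zeta(\tau)\text{ is the set of states of a cycle, which is nominal if $\tau$ is.}
\end{equation}

An outcome satisfies the \emph{reachability} condition $F\subseteq Q$ if it visits $F$, and the \emph{B\"uchi} condition $F$ if $\zeta(\tau)$ meets $F$. A \emph{parity} condition consists of disjoint sets $F_0,\dots,F_{2n+1}$, which need not cover $Q$. It is satisfied if $\zeta(\tau)$ meets some $F_j$ and the least such $j$ is even. We apply the same rule when the sets overlap.

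\begin{definition}
A strategy is \emph{nominally winning} if all its nominal outcomes, from every state, satisfy the acceptance condition. It is \emph{$\sigma$-robust} if, in addition, all its outcomes satisfy the condition obtained by enlarging $F$ to
\[
F'=\{q\mid d(q,F)\le\sigma\overline\gamma\}.
\]
For parity, each even set $F_{2i}$ is enlarged in this way to $F'_{2i}$, and the odd sets are unchanged.
\end{definition}

In \cite{MRT} outcomes start at $q_0$, but a Lyapunov function constrains the strategy throughout $Q$. A strategy that reaches $F$ from $q_0$, yet idles at a state outside $F$ which it never visits, is induced from no such function. This is why we ask for winning from every state. The connectedness assumptions of \cite{MRT} will not be needed.

\section{Reachability}

Following \cite{MRT}, a \emph{control Lyapunov function} for $F$ is a function $R:Q\to[0,\infty)$ that vanishes exactly on $F$, is at least $\alpha(d(\cdot,F))$ for some rate $\alpha$, and satisfies
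\begin{equation}\label{clf}
R(q^{a\epsilon})\le R(q)-f(d(q,F))\qquad(q\notin F,\ a\in S(q))
\end{equation}
for some rate $f$ and strategy $S$. We then say that it \emph{induces} $S$ with rate $f$.

We work with a slightly more general notion, which certifies that infinitely many visits to a set $B$ force infinitely many visits to a set $E$.

\begin{definition}
Let $B,E\subseteq Q$ be disjoint. A function $V:Q\to[0,\infty)$ is a \emph{control Lyapunov function for the pair $(B,E)$}, inducing $S$ with rate $f$, if
\begin{align}
V(q)&\ge f(d(q,E)) &&(q\in B),\label{low}\\
V(q^{a\epsilon})&\le\max\{0,\;V(q)-f(d(q,E))\} &&(q\notin E,\ a\in S(q)).\label{dec}
\end{align}
\end{definition}

For a nonnegative function and the pair $(Q\setminus F,F)$, these two conditions together are equivalent to \eqref{clf}.

\begin{lemma}\label{cycle}
Let $C$ be a cycle of $S$, and let $V:Q\to[0,\infty]$ be $K$-Lipschitz and finite on $C$. Suppose that inequality \eqref{low} holds at some state $b$ of $C$, and that inequality \eqref{dec} holds for every step of $C$ from a state outside $E$. Then some state $q$ of $C$ has $d(q,E)\le f^{-1}(K\overline\gamma)$. If $C$ is nominal, then $C$ meets $E$.
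\end{lemma}

\begin{proof}
Put $w=f(d(\cdot,E))$. Let $e=0$ if $C$ is nominal, and $e=K\overline\gamma$ otherwise. It suffices to find a state of $C$ with $w\le e$. Suppose instead that $w>e$ on $C$. Then $C$ avoids $E$, and $V(b)\ge w(b)>e$. Choose a step $q\to q^{ax}$ of $C$ for which $V(q^{ax})$ is largest. Then
\[
V(q^{ax})\le V(q^{a\epsilon})+e\le\max\{e,\;V(q)-w(q)+e\}<\max\{V(b),V(q)\},
\]
which contradicts the choice of the step.
\end{proof}

\begin{lemma}\label{path}
Let $B,E$ be disjoint, and suppose that every nominal cycle of $S$ which meets $B$ also meets $E$. Assume that $S$ is deterministic or that $B\cup E=Q$. Let $f$ be any rate for which $w=f(d(\cdot,E))$ is finite, for instance any bounded rate. Then $S$ is induced with rate $f$ from a control Lyapunov function for $(B,E)$ that vanishes on $E$.
\end{lemma}

\begin{proof}
Call a finite nominal path \emph{admissible} if it avoids $E$ and ends in $B$. Such a path repeats no state. Otherwise it would contain a nominal cycle avoiding $E$, and this cycle would meet $B$: that is clear if $B\cup E=Q$, and if $S$ is deterministic the path never leaves the cycle, so it ends on it.

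There are therefore finitely many admissible paths. Let $V(q)$ be the largest sum of $w$ over the states of an admissible path from $q$, or $0$ if there is none. Then $V$ vanishes on $E$, and paths with a single state give \eqref{low}. Let $q\notin E$ and $a\in S(q)$. If $V(q^{a\epsilon})>0$, putting $q$ in front of a heaviest admissible path from $q^{a\epsilon}$ gives $V(q)\ge w(q)+V(q^{a\epsilon})$. This proves \eqref{dec}.
\end{proof}

\begin{theorem}\label{reach}
Let $A$ be a finite metric automaton with reachability condition $F$. A memoryless strategy $S$ is nominally winning from every state if and only if it is induced from a control Lyapunov function. If this function is $K$-Lipschitz and has rate $f$, then $S$ is $\sigma$-robust with $\sigma=f^{-1}(K\overline\gamma)/\overline\gamma$.
\end{theorem}

\begin{proof}
If $S$ is nominally winning, no nominal cycle avoids $F$. Lemma~\ref{path}, applied to $(Q\setminus F,F)$, gives a function that satisfies \eqref{clf} and vanishes on $F$. By \eqref{low} it is positive elsewhere, and we may take $\alpha=f$.

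Conversely, let a control Lyapunov function induce $S$. Lemma~\ref{cycle} applies to every cycle not contained in $F$. So every cycle meets $F'$, and every nominal cycle meets $F$. By \eqref{zeta}, every outcome visits $F'$ infinitely often, and every nominal outcome visits $F$ infinitely often.
\end{proof}

\section{Omega-regular objectives}

\subsection{B\"uchi acceptance conditions}

The last proof produced infinitely many visits, so it also proves the following, word for word.

\begin{proposition}\label{buchi}
Theorem~\ref{reach} holds when $F$ is a B\"uchi condition.
\end{proposition}

\subsection{Generalized B\"uchi conditions}

Here each of $F_0,\dots,F_{n-1}$ must be visited infinitely often. The strategies of \cite{MRT} run through modes $0,\dots,n-1$ cyclically, following a memoryless strategy $S_i$ in mode $i$ until $F_i$ is reached. Such a strategy wins nominally from every state and mode exactly when each $S_i$ does so for the reachability condition $F_i$. Theorem~\ref{reach} then gives the characterisation, one component at a time.

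For robustness, take $\sigma$ from \eqref{sigma} with a rate and a Lipschitz constant common to the components. Disturbances may keep the system out of $F_i$, so we also leave mode $i$ at a state of $F_i'$ once the mode has lasted more than $|Q|$ steps. This never affects a nominal outcome. By Proposition~\ref{buchi}, every stay in mode $i$ now ends, and it ends in $F_i'$. Hence each $F_i'$ is visited infinitely often.

\subsection{Parity conditions}

Give the states of $F_j$ the \emph{colour} $j$, and give all remaining states the colour $2n+1$. For $0\le i\le n$ put
\[
B_i=\{q\mid q\text{ has colour }2i+1\},\qquad E_i=F_0\cup F_2\cup\dots\cup F_{2i}.
\]
An outcome $\tau$ satisfies the parity condition if and only if, for every $i$, the set $\zeta(\tau)$ meets $E_i$ whenever it meets $B_i$.

\begin{definition}\label{parityclf}
A \emph{parity control Lyapunov function} inducing $S$ with rate $f$ is a tuple $(R^0,\dots,R^n)$ in which each $R^i$ is a control Lyapunov function for $(B_i,E_i)$ inducing $S$ with rate $f$.
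\end{definition}

\begin{theorem}\label{parity}
Let $A$ be a finite metric automaton with a parity condition, and let $S$ be a memoryless strategy.
\begin{enumerate}
\item[(i)] If $S$ is deterministic and nominally winning from every state, then it is induced from a Lipschitz function as in Definition~\ref{parityclf}.
\item[(ii)] If $S$ is induced with rate $f$ from a $K$-Lipschitz function as in Definition~\ref{parityclf}, then it is nominally winning from every state and $\sigma$-robust with $\sigma=f^{-1}(K\overline\gamma)/\overline\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A nominal cycle that meets $B_i$ also meets $E_i$, since repeating it gives a winning outcome. Apply Lemma~\ref{path} to each pair, with one bounded rate. The resulting functions are real-valued, hence Lipschitz.

(ii) By \eqref{zeta} and Lemma~\ref{cycle}, if $\zeta(\tau)$ meets $B_i$ then it meets
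\[
\{q\mid d(q,E_i)\le\sigma\overline\gamma\}=F_0'\cup F_2'\cup\dots\cup F_{2i}'.
\]
Every state lies in an even set or in some $B_i$. So $\zeta(\tau)$ meets a set of the enlarged condition, and the least index it meets is even. If $\tau$ is nominal, the lemma gives the same conclusion without enlargement.
\end{proof}

Theorem 5.10 of \cite{MRT} also assumes that the enlargement adds only states outside $\bigcup_jF_j$. This keeps the enlarged sets apart from the odd ones. Our proof applies with or without that assumption.

\smallskip
\noindent\textbf{Comparison with the original definition.}
The proof of the main result is complete. We now show what remains true for the lexicographic functions of \cite{MRT}, and why they had to be replaced.

These are maps $R:Q\to[0,\infty]^{n+1}$ whose component $R^k$ vanishes exactly on $F_{2k}$. Let $\overline Q$ be the set of states of even colour from which no nonempty sequence of transitions leads to an equal or smaller even colour. No cycle meets $\overline Q$. At a state $q\notin\overline Q$ of colour $j$, each $a\in S(q)$ must satisfy
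\begin{equation}\label{lexineq}
\bigl(R^k(q^{a\epsilon})+f(d(q,F_{2k}))\bigr)_{0\le k\le i}\ \le_{\mathrm{lex}}\ \bigl(R^k(q)\bigr)_{0\le k\le i}
\end{equation}
for some $i$ with $2i\le j$. Here we let $f$ act on each component, as formula \eqref{sigma} requires, and we have moved terms so that $\infty-\infty$ does not occur.

If the right side of \eqref{lexineq} has no finite entry, every input satisfies the inequality. \emph{We therefore require a finite entry.} Writing $\ell(q)$ for the least $k$ with $R^k(q)<\infty$, we then have $\ell(q)\le i$, and so $2\ell(q)\le j$. At states $q\in F_{2\ell(q)}$, which include those of $F_0$, the inequality will not be used and may be waived.

\begin{proposition}\label{lex}
If such a function $R$ is $K$-Lipschitz, then $S$ is nominally winning from every state and $\sigma$-robust with $\sigma=f^{-1}(K\overline\gamma)/\overline\gamma$.
\end{proposition}

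\begin{proof}
Let $C$ be a cycle and let $k$ be the least value of $\ell$ on $C$. All colours on $C$ are at least $2k$. By \eqref{zeta} it suffices to show that $C$ meets $F'_{2k}$, and meets $F_{2k}$ if it is nominal. We may assume that $C$ avoids $F_{2k}$.

Take a step $q\to q^{ax}$ of $C$ with $\ell(q)=k$. By the Lipschitz property, $R(q^{a\epsilon})$ and $R(q^{ax})$ are finite in the same components. Since $\ell(q^{ax})\ge k$, the entries before the $k$th are infinite on both sides of \eqref{lexineq}. Hence
\[
R^k(q^{a\epsilon})+f(d(q,F_{2k}))\le R^k(q)<\infty,
\]
and so $\ell(q^{ax})=k$. Going round $C$, we obtain this inequality at every step. Lemma~\ref{cycle} applies with $V=R^k$ and $E=F_{2k}$.
\end{proof}

The converse, asserted in \cite[Theorem 5.9]{MRT}, fails.

\begin{example}\label{counter}
Take states $g,p,r$ of colours $0,1,2$, at mutual distance $1$, with $q_0=p$ and $X=\{\epsilon\}$. The inputs $a,b,c$ lead from $p$ to $r,g,p$ respectively, and all inputs fix $g$ and $r$. Every state is reachable and $p$ can reach a smaller even colour, so the connectedness assumptions of \cite{MRT} hold. Also $\overline Q=\emptyset$. The strategy that always plays $a$ wins from every state.

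In \cite{MRT} an induced strategy must choose, among the permitted inputs, one that minimises the next value of $R$ lexicographically. Since $R^0(g)=0<R^0(r)$, this already excludes $a$ at $p$ in favour of $b$.

Dropping that requirement does not help. At $r$, inequality \eqref{lexineq} gives $R^0(r)+f(1)\le R^0(r)$, and it may be waived only if $\ell(r)=1$. In either case $R^0(r)=\infty$, so $R$ is not Lipschitz. Giving up the Lipschitz property does not help either. At $p$ only $i=0$ is available, so the input $a$ forces $R^0(p)=\infty$. The winning input $a$ and the losing input $c$ then face the same test, $\infty\le\infty$.

Under Definition~\ref{parityclf}, take $f(t)=t$, let $R^0$ be the indicator function of $p$, and let $R^1=0$. This function permits $a$ at $p$ and forbids $c$.
\end{example}

\section{Discussion}

A parity certificate has to let the system settle where an odd colour no longer occurs, even if no smaller even colour is ever reached. Its value must therefore be allowed to stop decreasing. If it could stop at any height, small disturbances might accumulate and carry the system back to the odd colour. Inequality \eqref{dec} lets it stop only at zero. A disturbance lifts it from there by at most $K\overline\gamma$, and outside the enlarged targets the next nominal step removes that gain. This is why the reachability argument suffices for parity.

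Like \cite[Theorem 5.9]{MRT}, Theorem~\ref{parity}(i) is restricted to deterministic strategies. The fixed point algorithms of \cite{MRT} and its application to transient faults are separate from the theorems considered here, and we make no claim about them.

\end{document}
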